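# Decentralized Non-Stochastic Control Has Fast Rates If and Only If It Is Quadratically Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly convex costs give fast regret rates in non-stochastic control: $\mathrm{poly}(\log T)$ for a known system and $\widetilde O(\sqrt T)$ for an unknown one (Simchowitz, 2020). These rates assume that a single decision maker sees every sensor. We determine when they survive communication delays.

For every known stable linear system and every pattern of finite delays, the minimax regret is polylogarithmic if the pattern is *quadratically invariant*, and $\widetilde\Theta(\sqrt T)$ otherwise. For unknown systems with at least three sensors, the two rates are $\widetilde\Theta(\sqrt T)$ and $\widetilde\Theta(T^{2/3})$. The benchmark consists of linear controllers subject to the same delays as the learner. The lower bounds apply to all randomized nonlinear learners, including those that signal through the plant.

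## 1 Introduction

In non-stochastic control, a learner steers a linear system against adversarial disturbances and costs, and is compared with the best linear controller in hindsight. For convex costs, regret $\widetilde O(\sqrt T)$ is attainable when the system is known (Agarwal et al., 2019), and $\widetilde O(T^{2/3})$ when it is not (Hazan et al., 2020). Simchowitz (2020) showed that strong convexity improves these rates to $\mathrm{poly}(\log T)$ and $\widetilde O(\sqrt T)$, with no stochastic assumption on the noise.

That improvement relies on the learner subtracting the effect of its own inputs from its measurements. It can then play an average of the benchmark's trajectories, and strong convexity rewards averaging. In a network, an actuator may feel the effect of another actuator's input before it can work out what that input was. The averaged trajectory may then be impossible to implement.

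Classical decentralized control has a criterion for this. The set of linear closed-loop responses is convex exactly when the information constraint is quadratically invariant (Rotkowitz and Lall, 2006; Lessard and Lall, 2016). This does not determine the regret, because a learner need not be linear. Centralized learners attain fast rates against nonconvex benchmarks (Xu, 2026), and nonlinear decentralized strategies can beat every linear one (Witsenhausen, 1968). We prove that quadratic invariance is nevertheless the exact condition for fast rates.

**Our Setting.** The system $x_{t+1}=A_\star x_t+B_\star u_t+w_t$, $y_t=C_\star x_t+e_t$ has $d_u$ scalar actuators and $d_y$ scalar sensors. We work with its input–output form
$$
y=y^{\rm nat}+Pu,\qquad (Pu)_t=\sum_{n\ge1}P^{[n]}u_{t-n}.
$$
Here $P^{[n]}=C_\star A_\star^{n-1}B_\star$, and $y^{\rm nat}$ is the output under zero input. An oblivious adversary chooses $y^{\rm nat}$ and the costs $\ell_t$.

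Sensor $j$ reaches actuator $i$ with a finite integer delay $\tau_{ij}\ge0$. Fix an integer $D\ge\max\{1,\max_{ij}\tau_{ij}\}$. A *learner* chooses $u_{i,t}$ as an arbitrary measurable function of
$$
\text{a shared random seed},\qquad \{y_{j,s}:s\le t-\tau_{ij}\},\qquad\{\ell_s:s\le t-D\}.
$$
Thus costs become public once they have had time to cross the network. With $J_T=\sum_{t\le T}\ell_t(y_t,u_t)$, the regret is
$$
\mathrm{Reg}_T=J_T(\mathsf{alg})-\inf_{K\in\Pi}J_T(K),
$$
where $\Pi$ consists of stabilizing linear controllers that obey the same delays.

**Assumption 1.** Each $\ell_t$ is $\alpha$-strongly convex, satisfies $0\le\ell_t(x)\le L\max\{1,\|x\|^2\}$, and has subgradients of norm at most $L\max\{1,\|x\|\}$. We take $L\ge8\alpha$.

### 1.1 Our Contributions

Quadratic invariance (QI) says that no measurement can reach an actuator faster through the plant than through the network.

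**Theorem 2.1 (informal).** *For each known system and delay pattern, the minimax regret is polylogarithmic under QI and $\widetilde\Theta(\sqrt T)$ otherwise.*

**Theorem 2.2 (informal).** *For unknown systems, it is $\widetilde\Theta(\sqrt T)$ under QI and $\widetilde\Theta(T^{2/3})$ otherwise.*

| | QI | Not QI |
|---|---|---|
| Known system | $O(\log^3T)$ | $\widetilde\Theta(\sqrt T)$ |
| Unknown system | $\widetilde\Theta(\sqrt T)$ | $\widetilde\Theta(T^{2/3})$ |

The case $\tau\equiv0$ recovers the two rates of Simchowitz (2020). A single violation of QI returns both exponents to those known for merely convex costs.

**Technical Contributions.** The main step is a rigidity result (Proposition 4.3). On any system that violates QI, we construct random noise, costs and a controller $K$ such that $K$ and $-K$ are both optimal in expectation among *all* learners. Moreover, a learner pays for its distance from a trajectory that follows one of the two in each episode. It therefore cannot hedge between them. For a known system this gives the lower bound for two experts. For an unknown system it gives the lower bound for a bandit with switching costs.

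### 1.2 Prior Work

Fast rates for centralized control with adversarial noise are due to Foster and Simchowitz (2020) for fixed quadratic costs and Simchowitz (2020) for strongly convex costs. Xu (2026) obtains $O(\log N)$ regret against $N$ policies by averaging their trajectories, and reduces centralized control to learning with switching costs.

The tractable information structures go back to Ho and Chu (1972). The delay form of QI used here is from Rotkowitz, Cogill and Lall (2010). The closest learning result is that of Ye et al. (2022). They prove $\widetilde O(\sqrt T)$ regret for unknown, partially nested LQR with Gaussian noise, and extend it to other patterns against a particular suboptimal controller. Kjellqvist and Gattami (2022) learn team decisions. Ghai et al. (2022) and Chang and Shahrampour (2023) give upper bounds in other multi-agent models with adversarial disturbances. We know of no earlier result making QI necessary for a regret rate.

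Our proofs borrow several ideas:

- Two separated risk minimizers force slow rates on *proper* learners (Lee, Bartlett and Williamson, 1998).
- Linear signaling is optimal for the Gaussian test channel (Goblick, 1965; Bansal and Başar, 1987).
- Control can be reduced to learning with delayed feedback (Foster and Simchowitz, 2020; Mhaisen and Iosifidis, 2024).
- A multiscale random walk makes bandits with switching costs hard (Dekel et al., 2014).

### 1.3 Organization and Notation

Section 2 gives the algorithm and the formal results. Section 3 proves the upper bounds. Sections 4 and 5 prove the lower bounds for known and unknown systems.

Signals vanish at times $t\le0$. For a causal filter $G$, put $\|G\|_\rho=\sum_{n\ge0}\rho^{-n}\|G^{[n]}\|_{\rm op}$. This norm is submultiplicative, and $\|G\|_1$ is the case $\rho=1$. For a signal $v$, the norms $|v|_1,|v|_2,|v|_\infty$ run over all coordinates and all times up to $T$. The symbols $C,c,O,\Omega$ hide dependence on everything except $T$, which is assumed large. Tildes hide powers of $\log T$.

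## 2 Fast Rates for Decentralized Control

### 2.1 Preliminaries and Assumptions

Fix any $\rho\in(0,1)$ and $c_P,c_\star,R>0$.

**Assumption 2.** $\|P\|_\rho\le c_P$, and $\|y^{\rm nat}_t\|\le R$ for all $t$.

Any such $y^{\rm nat}$ can be produced by sensor noise alone.

**Benchmark Class.** Let $\mathcal S$ be the set of causal filters $K$ with $K^{[n]}_{ij}=0$ for $n<\tau_{ij}$. The feedback $u=Ky$ produces
$$
u^K=Q_Ky^{\rm nat},\qquad Q_K=K(I-PK)^{-1}.
$$
The inverse exists as a power series because $P^{[0]}=0$. We take $\Pi=\{K\in\mathcal S:\|Q_K\|_\rho\le c_\star\}$.

**Quadratic Invariance.** The propagation delays of $P$ are $p_{ji}=\inf\{n:P^{[n]}_{ji}\ne0\}\in\{1,2,\dots,\infty\}$. The pair $(\tau,p)$ is *QI* if
$$
\tau_{ij}\le\tau_{ij'}+p_{j'i'}+\tau_{i'j}\qquad\text{for all }i,i',j,j'.\tag{1}
$$
Equivalently, $\mathcal SP\mathcal S\subseteq\mathcal S$. A path $j\to i'\to j'\to i$ violating (1) is a *shortcut*, and the right side of (1) is its *length*. A shortcut necessarily has $j\ne j'$ and $i\ne i'$.

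**Known and Unknown Dynamics.** For known $P$, let $\mathfrak R_T(P)$ be the infimum over learners of the supremum over adversaries of $\mathbb E\,\mathrm{Reg}_T$. In the unknown case, the learner is given only a matrix $p$ of lower bounds on the propagation delays. The adversary also chooses the plant from
$$
\mathcal P(p)=\{P:\ \|P\|_\rho\le c_P,\ \ P^{[n]}_{ji}=0\text{ for }n<p_{ji}\}.
$$
We write $\mathfrak R_T^{\rm unk}(p)$ for the resulting minimax regret.

### 2.2 The Local-ONS Algorithm

Suppose that $(\tau,p)$ is QI. Set
$$
h=\Big\lceil\frac{\log T}{1-\rho}\Big\rceil,\qquad U=c_\star R+1,\qquad \nu_{ii'}=\min_j(\tau_{ij}+p_{ji'}),
$$
so that $\rho^h\le1/T$. The feature vector $\phi_{i,t}$ lists the measurements $y_{j,t-n}$ with $\tau_{ij}\le n\le h$ and the inputs $u_{i',t-n}$ with $\nu_{ii'}\le n\le h$.

Let $(\nabla^y_t,\nabla^u_t)$ be the least-norm subgradient of $\ell_t$ at the realized $(y_t,u_t)$, taken to be zero for $t>T$. Given an estimate $\widehat P$ supported on lags $1,\dots,h$, define
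$$
\hat\lambda_t=\nabla_t^u+\sum_{n=1}^h(\widehat P^{[n]})^\top\nabla^y_{t+n}.
$$
Every actuator knows $\hat\lambda_t$ at time $t+h+D$.

> **Algorithm 1 (Local-ONS, at actuator $i$).** Keep $h+D$ copies of a state $(\tilde\beta,\Sigma)$, each initialized to $(0,I)$. At time $t$, use copy $t\bmod(h+D)$.
>
> 1. Let $\beta$ be the projection of $\tilde\beta$, in the $\Sigma$-norm, onto $\{\beta:|\langle\beta,\phi_{i,t}\rangle|\le U\}$. Play $u_{i,t}=\langle\beta,\phi_{i,t}\rangle$.
> 2. Just before this copy is next used, set $\Sigma\leftarrow\Sigma+\phi_{i,t}\phi_{i,t}^\top$, and then $\tilde\beta\leftarrow\beta-\frac2\alpha\hat\lambda_{i,t}\Sigma^{-1}\phi_{i,t}$.

This is an online Newton step (Hazan et al., 2007). It uses a feature-based preconditioner as in Semi-ONS (Simchowitz, 2020), the projection of Luo et al. (2016), and the interleaving of Weinberger and Ordentlich (2002). It runs in polynomial time.

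### 2.3 Guarantees

**Theorem 2.1 (Known system).** *Let Assumptions 1 and 2 hold, and let $p$ be the propagation delays of $P$.*

*(a) If $(\tau,p)$ is QI, then Algorithm 1 has regret $O(\log^3T)$.*

*(b) Otherwise, $c\sqrt T\le\mathfrak R_T(P)\le C\sqrt{T\log^3T}$. The lower bound already holds against two controllers $\{K,-K\}\subset\Pi$.*

**Theorem 2.2 (Unknown system).** *Let Assumptions 1 and 2 hold, let $p$ have finite entries, and let $d_y\ge3$.*

*(a) If $(\tau,p)$ is QI, then $c\sqrt{T/\log T}\le\mathfrak R_T^{\rm unk}(p)\le C\sqrt T\log T$.*

*(b) Otherwise, $c\,T^{2/3}/\log^{4/3}T\le\mathfrak R_T^{\rm unk}(p)\le C\,T^{2/3}\log^2T$.*

The upper bounds need neither finite $p$ nor $d_y\ge3$. The algorithms for the two parts (b) are not claimed to be efficient.

### 2.4 Proof Sketch for the Converse

The mechanism is visible with Gaussian noise and a fixed quadratic cost. Let $b_t,\zeta_t$ be independent standard normals, and let
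$$
y_t=(b_t,\ u_{1,t-1}+\zeta_{t-1},\ b_{t-1}),\qquad
\ell(y,u)=(u_2-y_3)^2+\tfrac18(u_1^2+\|y\|^2).
$$
Take $\tau_{11}=\tau_{22}=0$ and all other delays equal to $2$. At time $t+1$, actuator 2 can learn about $b_t$ only through $u_{1,t}$.

Suppose $u_{1,t}$ has second moment $s$ given the past. The Gaussian capacity and rate–distortion bounds give $\mathbb E(u_{2,t+1}-b_t)^2\ge1/(1+s)$. The part of the expected cost that the learner can affect is therefore at least $1/(1+s)+s/4\ge3/4$ per round.

Both controllers $u=\pm(y_1,y_2/2)$ attain this value. Their realized costs differ by $\frac12\sum_tb_t\zeta_t$. Every learner thus trails the better one by $\Omega(\sqrt T)$.

A general plant adds three difficulties. Its feedback loops keep the two trajectories apart after the information becomes public, when averaging is again possible. It may offer many signaling channels. Finally, the output cost couples all times. Section 4 handles the first by the choice of noise, and the other two by penalties that make the optima sharp.

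### 2.5 Discussion of Results

**Delayed sharing.** Suppose each agent sees its own sensor at once and the others after $n$ steps, and some agent affects another's sensor in one step. For a known system, the regret is polylogarithmic when $n\le1$ and $\widetilde\Theta(\sqrt T)$ for every $n\ge2$.

**Unstable plants.** Given a static stabilizing gain $K_0\in\mathcal S$, use $u-K_0y$ as the input. The plant becomes $P(I-K_0P)^{-1}$, and the constants in Assumption 1 change. Expanding this inverse, and then reversing the substitution, shows that $\mathcal SP\mathcal S\subseteq\mathcal S$ holds for the new plant exactly when it holds for the old one.

**Differentiability.** Our general lower bounds use piecewise linear penalties. Mollifying them at scale $1/T$ changes every total cost by $O(1)$ and reveals nothing new. The theorems therefore also hold for the twice differentiable costs of Simchowitz (2020, Assumption 1).

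## 3 Proof of the Upper Bounds

### 3.1 Quadratically Invariant Patterns

**Lemma 3.1.** *Under QI, actuator $i$ can compute $\phi_{i,t}$ at time $t$. If all inputs lie in $[-U,U]$, then for every $K\in\Pi$ there is a vector $\beta_i^K$ of norm $O(1)$ such that*
$$
|\langle\beta_i^K,\phi_{i,t}\rangle-u^K_{i,t}|=O(1/T)\qquad\text{for all }t.
$$

*Proof.* Let $s\le t-\nu_{ii'}$. The input $u_{i',s}$ uses sensor $j$ only up to time $s-\tau_{i'j}$, which is at most $t-\tau_{ij}$ by (1). Actuator $i$ can therefore recompute it.

QI also gives $Q_K=K+KPK+\cdots\in\mathcal S$. Hence $(Q_KP)^{[n]}_{ii'}=0$ for $n<\nu_{ii'}$. Along the learner's trajectory,
$$
u^K=Q_Ky-Q_KPu.
$$
Truncate both filters at lag $h$, and let $\beta_i^K$ collect their $i$th rows. The error is $O(\rho^h)$ because $y$ and $u$ are bounded. ∎

Put $\epsilon_P=\|\widehat P-P\|_1$.

**Proposition 3.2.** *Assume QI. Suppose the first $T_0$ inputs are determined by the seed and lie in $[-1,1]^{d_u}$, and Algorithm 1 is run afterwards. Then*
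$$
\mathrm{Reg}_T=O(T_0+\log^3T+T\epsilon_P^2).
$$

*Proof.* All inputs lie in $[-U,U]$, so outputs and subgradients are bounded. Fix $K\in\Pi$ and define $\lambda_t=\nabla^u_t+\sum_{n\ge1}(P^{[n]})^\top\nabla^y_{t+n}$. Since $y-y^K=P(u-u^K)$, strong convexity and an exchange of sums give
$$
J_T(\mathsf{alg})-J_T(K)\le\sum_t\Big(\langle\lambda_t,u_t-u_t^K\rangle-\frac\alpha2\|u_t-u_t^K\|^2\Big).
$$
We have $\|\lambda_t-\hat\lambda_t\|=O(\epsilon_P)$, and so
$$
\langle\lambda_t-\hat\lambda_t,u_t-u^K_t\rangle\le O(\epsilon_P^2)+\frac\alpha4\|u_t-u_t^K\|^2.
$$
Write $d_{i,t}=u_{i,t}-\langle\beta_i^K,\phi_{i,t}\rangle$. Lemma 3.1 yields
$$
J_T(\mathsf{alg})-J_T(K)\le O(1+T_0+T\epsilon_P^2)+\sum_i\sum_{t>T_0}\Big(\hat\lambda_{i,t}d_{i,t}-\frac\alpha4d_{i,t}^2\Big).\tag{2}
$$

Consider one update of one copy, from $(\tilde\beta,\Sigma)$ to $(\tilde\beta',\Sigma')$, and drop the indices. Since $|u^K_{i,t}|\le U-1$, the vector $\beta^K$ lies in the set onto which we project. Thus $\|\beta-\beta^K\|_\Sigma\le\|\tilde\beta-\beta^K\|_\Sigma$. Expanding the update gives
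$$
\|\tilde\beta'-\beta^K\|_{\Sigma'}^2\le\|\tilde\beta-\beta^K\|_\Sigma^2+d^2-\frac4\alpha\hat\lambda d+\frac4{\alpha^2}\hat\lambda^2\,\phi^\top\Sigma'^{-1}\phi .
$$
Also $\phi^\top\Sigma'^{-1}\phi\le\log\det\Sigma'-\log\det\Sigma$. The features have $O(h)$ bounded entries, and $\hat\lambda=O(1+\epsilon_P)$. By telescoping, each copy contributes $O((1+\epsilon_P^2)h\log T)$ to (2). There are $d_u(h+D)$ copies. ∎

For known $P$, take $T_0=0$ and let $\widehat P$ be the truncation of $P$ at lag $h$. This proves Theorem 2.1(a).

### 3.2 Estimating the Plant

Play independent uniform signs for $N_0\le T$ rounds, and then zero until $T_0=N_0+h+D$. By that time every actuator can compute
$$
\widehat P^{[n]}=\frac1{N_0}\sum_{t\le N_0}y_{t+n}u_t^\top,\qquad 1\le n\le h.
$$

**Lemma 3.3.** $\mathbb E\epsilon_P^2=O(h^2/N_0)$.

*Proof.* The error at lag $n$ is
$$
\frac1{N_0}\sum_{t\le N_0}y^{\rm nat}_{t+n}u_t^\top+\sum_{m\ge1}P^{[m]}\,\frac1{N_0}\sum_{t\le N_0}\big(u_{t+n-m}u_t^\top-\mathbf 1_{m=n}I\big).
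$$
Each entry of each average over $t$ consists of bounded, centered, pairwise uncorrelated terms. By Minkowski's inequality, the error has $L^2$ norm $O(N_0^{-1/2})$. Sum over $n\le h$, and add $O(1/T)$ for the tail. ∎

With $N_0=\lceil h\sqrt T\rceil$, Proposition 3.2 gives the upper bound in Theorem 2.2(a).

### 3.3 Arbitrary Patterns

Here the learner follows one controller at a time. If $P$ is known, put $\widehat P=P$ and $T_0=0$. Otherwise, use Section 3.2 with $N_0=\lceil T^{2/3}\rceil$ and replace $\widehat P$ by a $\|\cdot\|_1$-nearest point of $\mathcal P(p)$. This at most doubles $\epsilon_P$.

Let $\bar\rho=\sqrt\rho$ and $\Delta=P-\widehat P$. By Cauchy–Schwarz, $\|\Delta\|_{\bar\rho}\le(2c_P\epsilon_P)^{1/2}$. The learner clips each input at magnitude $4c_\star R+1$, so its regret is always $O(T)$. By Markov's inequality, at an expense of $O(T\,\mathbb E\epsilon_P)$ we may assume that $\|\Delta\|_{\bar\rho}\le1/(4c_\star)$. We condition on the estimation phase, and all sums below start after it.

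**Experts.** Define $\widehat Q_K=K(I-\widehat PK)^{-1}$ and $\widehat\Pi=\{K\in\mathcal S:\|\widehat Q_K\|_{\bar\rho}\le2c_\star\}$. We have
$$
Q_K=\widehat Q_K(I-\Delta\widehat Q_K)^{-1},\qquad \widehat Q_K=Q_K(I+\Delta Q_K)^{-1}.
$$
These identities show that $\Pi\subseteq\widehat\Pi$. They also show that each $K\in\widehat\Pi$ has $\|Q_K\|_{\bar\rho}\le4c_\star$ and $\|Q_K-\widehat Q_K\|_1=O(\epsilon_P)$.

Choose $\mathcal K\subset\widehat\Pi$ whose responses $\widehat Q_K$ form a $1/T$-net in $\|\cdot\|_1$. Only $O(\log T)$ lags matter at this accuracy, so we can take $\log|\mathcal K|=O(\log^2T)$.

Let $f_t(K)=\ell_t(y_t^K,u_t^K)$. Define $\hat f_t(K)$ in the same way from the plant $\widehat P$ and the noise $y-\widehat Pu$. The function $\hat f_t$ is bounded, is within $O(\epsilon_P)$ of $f_t$, and is public at time $t+D$. On $\mathcal K$, set
$$
\pi_t(K)\propto\exp\Big(-\eta\sum_{s\le t-D}\hat f_s(K)\Big).
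$$
Consecutive distributions differ by $O(\eta)$ in total variation, so the delay costs $O(\eta T)$. The standard exponential weights bound then gives
$$
\sum_t\langle\pi_t,f_t\rangle\le\inf_{K\in\Pi}J_T(K)+O\big(\eta^{-1}\log^2T+\eta T+T\epsilon_P\big).\tag{3}
$$

**Switching.** To start a new controller $K$, all actuators play zero for $2h$ rounds. From the next round $s$ onward, they run $K$ with all measurements before $s$ replaced by zero. Without clipping, the new inputs are
$$
Q_K\big[(y^{\rm nat}+Pu^{\rm old})\mathbf 1_{t\ge s}\big].
$$
Since $\bar\rho^{2h}\le1/T$, the term $Pu^{\rm old}$ is $O(1/T)$ from time $s$ on. Clipping is therefore inactive. From time $s+4h$, both input and output are within $O(1/T)$ of those of $K$. If $K_t$ is the selected controller, the learner pays at most $\sum_tf_t(K_t)$, plus $O(T_0+h)$, plus $O(h)$ per change.

**Selection.** For known $P$, the distributions $\pi_t$ do not depend on the seed. As in Geulen et al. (2010), couple them maximally, so that $K_t\sim\pi_t$ and $\Pr(K_{t+1}\ne K_t)=O(\eta)$. Taking $\eta=\sqrt{\log T/T}$ gives expected regret $O(\sqrt{T\log^3T})$.

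For unknown $P$, draw a fresh controller from $\pi_t$ every $B=\lceil T^{1/3}\rceil$ rounds. This adds $O(\eta BT+hT/B)$ to (3) in expectation. Taking $\eta=T^{-2/3}$ and using Lemma 3.3 gives $O(T^{2/3}\log^2T)$. ∎

## 4 Proof of the Converse for Known Systems (Theorem 2.1(b))

### 4.1 A One-Shot Signaling Game

Let $b$ be a uniform sign, and let $\zeta$ be independent and uniform on $[-2,2]$. An encoder sees $b$ and sends $b\theta_b$, where $\theta_+,\theta_-$ are real numbers. A decoder sees $Y=\zeta+b\theta_b$ and plays $G(Y)$. Put $z=G(Y)-b$, and define the convex penalty
$$
\psi(z)=52\,(|z|-|\zeta|)_++\big|z-b|\zeta|\big|.
$$
For either sign $\sigma$, the linear strategy $\theta_\pm=\sigma$, $G(Y)=\sigma Y$ gives $z=\sigma\zeta$. Its penalty is
$$
\psi(\sigma\zeta)=|\zeta|-\sigma b\zeta,\tag{4}
$$
which has mean $1$. These two strategies are sharp optima.

**Lemma 4.1.** *Let $\sigma=1$ if $\theta_++\theta_-\ge0$, and $\sigma=-1$ otherwise. For every bounded measurable $G$,*
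$$
\mathbb E\big[52(|\theta_b|-1)_++\psi(z)\big]\ \ge\ 1+\mathbb E|\theta_b-\sigma|+\mathbb E|z-\sigma\zeta|.
$$

*Proof.* Negating $\zeta$, $\theta_\pm$ and the argument of $G$ reduces the claim to $\sigma=1$. Put
$$
\theta=\tfrac12(\theta_++\theta_-)\ge0,\quad \varphi=(|z|-|\zeta|)_+,\quad A=\mathbb E(|\theta_b|-1)_+,\quad B=\mathbb E\varphi .
$$
Let $E=\{b\zeta<0\}$ and $X=\mathbb E[|z-\zeta|\mathbf 1_E]$. Off $E$, we have $|z-b|\zeta||=|z-\zeta|$. On $E$, it is at least $2|\zeta|-|z-\zeta|$. Therefore
$$
\mathbb E\big|z-b|\zeta|\big|\ge1+\mathbb E|z-\zeta|-2X.
$$
It suffices to prove that $2X+\mathbb E|\theta_b-1|\le52(A+B)$.

On $E$, write $s=-b\zeta\in(0,2]$. The outcome $(b,\zeta)$ has a *partner* $(-b,\zeta+2b\theta)$ whenever $|2\theta-s|\le2$. Partners produce the same $Y$, so the partner's value of $z$ is $z+2b$. Let $\varphi'$ be the partner's value of $\varphi$. The partner map is injective and preserves measure, so $\varphi'$ integrates to at most $B$.

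From $bz\ge-s-\varphi$ and $bz+2\le|2\theta-s|+\varphi'$, we obtain
$$
-\varphi\ \le\ b(z-\zeta)\ \le\ \varphi'+2\max\{\theta,s-\theta\}-2.\tag{5}
$$

*Case $\theta\le1$.* Every outcome in $E$ has a partner. The event $\{0<s\le\frac12\}$ has probability $1/8$, and on it $\max\{\theta,s-\theta\}\le(1+\theta)/2$. There, (5) gives $\varphi+\varphi'\ge1-\theta$. Hence $1-\theta\le16B$. On all of $E$, (5) gives $|z-\zeta|\le\varphi+\varphi'+2(1-\theta)$. Thus $X\le18B$.

*Case $\theta>1$.* Here $\theta-1\le A$. An outcome in $E$ with a partner satisfies $|z-\zeta|\le\varphi+\varphi'+2(\theta-1)$. Those without a partner have total probability at most $(\theta-1)/2$ and satisfy $|z-\zeta|\le\varphi+4$. Thus $X\le2B+3A$.

In both cases,
$$
\mathbb E|\theta_b-1|=1-\theta+2\,\mathbb E(\theta_b-1)_+\le16B+2A.
$$
So $2X+\mathbb E|\theta_b-1|\le52B+8A$. ∎

### 4.2 Embedding the Game in an Arbitrary Plant

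Choose a shortcut of minimum length $\Lambda$, from a source sensor $\mathsf s$ to a decoding actuator $\mathsf d$. Define
$$
t_i=\tau_{i\mathsf s},\qquad q_{\mathsf s}=0,\qquad q_j=\min_i(t_i+p_{ji})\quad(j\ne\mathsf s).
$$
Then $\Lambda<t_{\mathsf d}\le D$, and minimality gives
$$
q_j+\tau_{ij}\ge\min\{t_i,\Lambda\}\qquad\text{for all }i,j.\tag{6}
$$

The set $\mathcal J=\{j:q_j+\tau_{\mathsf dj}=\Lambda\}$ is nonempty and excludes $\mathsf s$. Choose a relay sensor $\mathsf r\in\mathcal J$ with the smallest $q_j$. Choose an encoding actuator $\mathsf e$ with $t_{\mathsf e}+p_{\mathsf{re}}=q_{\mathsf r}$. Since $t_{\mathsf e}<q_{\mathsf r}\le\Lambda$, we have $\mathsf e\ne\mathsf d$. For $j\in\mathcal J$, put $\gamma_{ji}=P_{ji}^{[q_j-t_i]}$, read as zero at nonpositive lags. Then $\gamma:=\gamma_{\mathsf{re}}\ne0$.

**The controllers.** Let $K\in\mathcal S$ have the two taps
$$
u_{\mathsf e,t}=k\,y_{\mathsf s,t-t_{\mathsf e}},\qquad u_{\mathsf d,t}=k\,y_{\mathsf r,t-\tau_{\mathsf{dr}}}.
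$$
Choose $k>0$ with $\|K\|_\rho\le\min\{c_\star/2,1/(2c_P)\}$. Then $\pm K\in\Pi$ and $|k\gamma|\le1$.

**The noise.** Fix an integer $H>D$, and form $N=\lfloor T/H\rfloor$ consecutive episodes with local times $0,\dots,H-1$. In episode $n$, independently draw $(b_n,\zeta_n)$ as in Section 4.1. Also draw independent masks $m_{n,j}$, uniform on $[-1,1]$, for $j\in\mathcal J\setminus\{\mathsf r\}$. Put $m_{n,\mathsf r}=0$.

For a small constant $a>0$, define a signal $\bar y$ whose only nonzero entries in episode $n$ are
$$
\bar y_{\mathsf s,0}=\frac ak\,b_n,\qquad \bar y_{j,q_j}=a(\gamma_{j\mathsf e}\zeta_n+m_{n,j})\quad(j\in\mathcal J).
$$
Set
$$
\delta=K\bar y,\qquad \bar u=KP\delta,\qquad y^{\rm nat}=\bar y-P\bar u .
$$
For any input $u$, write $v=u-\bar u$. Then
$$
y=\bar y+Pv.
$$
The controller $\sigma K$ produces exactly $v=\sigma\delta$, because $\sigma K(\bar y+\sigma P\delta)=\sigma\delta+\bar u$.

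Write $\delta=\sum_n\delta_n$. The term $\delta_n$ has two entries, both in episode $n$: the value $ab_n$ at $(\mathsf e,t_{\mathsf e})$ and the value $ak\gamma\zeta_n$ at $(\mathsf d,\Lambda)$. Call these coordinates *special* and all others *ordinary*. Whatever loops the plant has, the inputs of $K$ and $-K$ agree at every ordinary coordinate.

**The costs.** In episode $n$, put $\xi_n=v_{\mathsf e,t_{\mathsf e}}/a$ and $z_n=v_{\mathsf d,\Lambda}/(ak\gamma)$. Let $\psi_n$ be the penalty $\psi$ built from $(b_n,\zeta_n)$. Define
$$
\Psi(v)=\sum_{n\le N}\big[52(|\xi_n|-1)_++\psi_n(z_n)\big]+\frac{C_0}a\sum_{(i,t)\text{ ordinary}}|v_{i,t}|.
$$
The constant $C_0\ge1$ is fixed in the proof of Proposition 4.3. It depends only on the dimensions and the $\gamma_{ji}$. Let $\Psi_t$ collect the terms at time $t$, and set
$$
\ell_t(y,u)=\alpha\|y-\bar y_t\|^2+\alpha\|u-\bar u_t\|^2+\mu a\,\Psi_t(u-\bar u_t).\tag{7}
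$$

The Lipschitz constant of $a\Psi_t$ does not depend on $a$. Choose $\mu>0$ so that $\mu a\Psi_t$ is $\alpha$-Lipschitz. The quantities $\bar y_t$, $\bar u_t$, $y_t^{\rm nat}$ and $a\Psi_t(0)$ are all $O(a)$. Assumptions 1 and 2 therefore hold for all sufficiently small $a$.

### 4.3 Rigidity

Let $\mathcal F_n$ be generated by the learner's seed and all draws before episode $n$.

**Lemma 4.2.** *Condition on $\mathcal F_n$ and drop the episode index. Let $\mathcal O$ be the sum of $|v_{i,t}|/a$ over the ordinary coordinates of this episode. Then*
$$
z+b=G(Y,Z),\qquad Y=\zeta+\xi+\omega,\qquad Z_j=m_j+\omega_j\quad(j\in\mathcal J\setminus\{\mathsf r\})
$$
*for a measurable function $G$, where:*

1. *$\xi$ and $\omega$ are functions of $b$ alone;*
2. *$\omega_j$ is a function of $b$, $\zeta$ and the masks $m_{j'}$ with $q_{j'}<q_j$;*
3. *$|\omega|,|\omega_j|\le C\mathcal O$, with $C$ depending only on the $\gamma_{ji}$.*

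*Proof.* Use local time, and call a quantity *fixed* if it is $\mathcal F_n$-measurable. Since $\Lambda<D$, all costs revealed up to time $\Lambda$ are fixed.

The current episode contributes $KP\delta_n$ to $\bar u$. This signal is supported on actuators $\mathsf e$ and $\mathsf d$. At $\mathsf e$ it vanishes through time $t_{\mathsf e}$. At $\mathsf d$ it vanishes before time $\Lambda$, and equals $ak\gamma b$ at time $\Lambda$. In particular, $z+b$ equals $u_{\mathsf d,\Lambda}/(ak\gamma)$ up to a fixed term.

We claim that
$$
v_{i,t}\text{ is fixed for }t<\min\{t_i,\Lambda\},\qquad y_{j,t}\text{ is fixed for }t<q_j,\ t\le\Lambda .
$$
This holds at negative times. Proceed by induction, treating outputs first at each time. For $0\le t<q_j$ with $t\le\Lambda$, we have $\bar y_{j,t}=0$. The term $(Pv)_{j,t}$ involves only $v_{i,s}$ with $s\le t-p_{ji}$, and such $s$ is less than both $t_i$ and $\Lambda$. So $y_{j,t}$ is fixed. For $t<\min\{t_i,\Lambda\}$, actuator $i$ reads sensor $j$ only up to time $t-\tau_{ij}$, which is less than $q_j$ by (6). So $u_{i,t}$ is fixed, and $\bar u_{i,t}$ is fixed by the previous paragraph. This proves the claim.

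By the claim and (6), the only measurements available to $\mathsf d$ at time $\Lambda$ that need not be fixed are $y_{j,q_j}$ for $j\in\mathcal J$. Up to fixed terms,
$$
\frac{y_{j,q_j}}a=\gamma_{j\mathsf e}(\zeta+\xi)+m_j+\kappa_j,\qquad \kappa_j=\frac1a\sum_{i\ne\mathsf e}\gamma_{ji}v_{i,t_i}.
$$
Each nonzero term of $\kappa_j$ involves an ordinary coordinate at a time in $[0,q_j)$. Set $\omega=\kappa_{\mathsf r}/\gamma$ and $\omega_j=\kappa_j-\gamma_{j\mathsf e}\omega$. The measurements become $\gamma Y$ and $\gamma_{j\mathsf e}Y+Z_j$. This gives the representation and property 3.

Finally, for $t\le\Lambda$, the vector $v_t$ is a function of $\bar y$ up to time $t$. Before time $q_{\mathsf r}$, the only new draw in $\bar y$ is $b$. Properties 1 and 2 follow. ∎

For a sequence of signs $\sigma=(\sigma_n)$, write $\delta^\sigma=\sum_n\sigma_n\delta_n$. We may assume that the learner's expected cost is finite.

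**Proposition 4.3 (Rigidity).** *For every learner there are $\mathcal F_n$-measurable signs $\sigma_n$ such that*
$$
\mathbb E\Psi(v)\ge N+\frac1a\,\mathbb E|v-\delta^\sigma|_1 .
$$

*Proof.* Condition on $\mathcal F_n$ and use Lemma 4.2. Put $\theta_b=b(\xi+\omega)$, so that $Y=\zeta+b\theta_b$. The two numbers $\theta_\pm$ are $\mathcal F_n$-measurable. Let $\sigma_n$ be the sign that Lemma 4.1 assigns to them.

We first remove the side channels. Let $Z_j^*\in[-1,1)$ be $Z_j$ reduced modulo $2$. Order the masks by $q_j$. Given $b$, $\zeta$ and the earlier masks, $Z_j^*$ is uniform, and it differs from $Z_j$ with probability at most $|\omega_j|/2$. Hence $Z^*$ is independent of $(b,\zeta)$, and
$$
\Pr(Z^*\ne Z)\le C\,\mathbb E\mathcal O .
$$

Define $F(x)=\psi(x-b)-|x-b-\sigma_n\zeta|$. Clipping $x$ to $[-3,3]$ does not increase $F$, because outside this interval the first term grows with slope $53$ and the second with slope $1$. On the interval, $|F|$ is bounded by a universal constant. If $\bar G$ is the clipped decoder, then
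$$
\mathbb EF(G(Y,Z))\ge\mathbb EF(\bar G(Y,Z^*))-C\,\mathbb E\mathcal O .
$$
Apply Lemma 4.1 conditionally on $Z^*$, and use $|\theta_b-b\xi|=|\omega|\le C\mathcal O$. This gives
$$
\mathbb E\big[52(|\xi|-1)_++\psi(z)\big]\ge1+\mathbb E|\xi-\sigma_nb|+\mathbb E|z-\sigma_n\zeta|-C'\,\mathbb E\mathcal O,
$$
where $C'$ depends only on the dimensions and the $\gamma_{ji}$. Take $C_0=C'+1$, sum over episodes, and use $|k\gamma|\le1$. ∎

### 4.4 Concluding the Bound

By (7), the total cost is $J_T=\Phi(v)+\mu a\Psi(v)$, where $\Phi(v)=\alpha|v|_2^2+\alpha|Pv|_2^2$. For every sign sequence, $|\nabla\Phi(\delta^\sigma)|_\infty=O(a)$. Choose $a$ so that this is at most $\mu$. Since $\Phi-\alpha|\cdot|_2^2$ is convex,
$$
\Phi(v)\ge\Phi(\delta^\sigma)-\mu|v-\delta^\sigma|_1+\alpha|v-\delta^\sigma|_2^2 .
$$
Combining this with Proposition 4.3 gives
$$
\mathbb EJ_T(\mathsf{alg})\ge\mu aN+\mathbb E\Phi(\delta^\sigma)+\alpha\,\mathbb E|v-\delta^\sigma|_2^2.\tag{8}
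$$

The function $\Phi$ is a quadratic form, $\sigma_n$ is $\mathcal F_n$-measurable, and $\mathbb E[\delta_n\mid\mathcal F_n]=0$. Cross terms between episodes therefore have mean zero, and
$$
\mathbb E\Phi(\delta^\sigma)=\sum_n\mathbb E\Phi(\delta_n)=\mathbb E\Phi(\delta).
$$
On the other hand, (4) gives
$$
J_T(\pm K)=\Phi(\delta)+\mu a\sum_n\big(|\zeta_n|\mp b_n\zeta_n\big).
$$
Since $\mathbb E|\zeta_n|=1$, we conclude that
$$
\mathbb E\Big[J_T(\mathsf{alg})-\min_\pm J_T(\pm K)\Big]\ge\mu a\,\mathbb E\Big|\sum_{n\le N}b_n\zeta_n\Big|\ge\mu a\sqrt{N/2}.
$$
The last step uses Jensen's inequality in the magnitudes $|\zeta_n|$, followed by Khintchine's inequality. The constants $\mu,a,H$ do not depend on $T$, and the instance is drawn independently of the learner. This proves Theorem 2.1(b). ∎

## 5 Lower Bounds for Unknown Systems (Theorem 2.2)

### 5.1 A Testing Lemma

Let $g_1,\dots,g_T$ be independent standard normals, each replaced by zero if its magnitude exceeds $2\sqrt{\log T}$. Let $\chi$ be a uniform sign and $\mathcal R$ any further randomness, with $g,\chi,\mathcal R$ independent.

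**Lemma 5.1.** *Let $X_t=M_t+\chi\Delta_t+\varsigma g_t$, where $M_t$ and $\Delta_t$ are functions of $(\mathcal R,X_{<t})$. For every guess $\hat\chi(\mathcal R,X)$,*
$$
\Pr\Big(\hat\chi\ne\chi\ \text{ or }\ \sum_t\Delta_t^2>\varsigma^2/4\Big)\ge\frac15 .
$$

*Proof.* First use untruncated normals. Modify the experiment by setting $\Delta_t=0$ from the first time the running sum would exceed $\varsigma^2/4$. The two modified laws have KL divergence at most $1/2$. By Pinsker's inequality, every guess errs with probability at least $1/4$. The modified and original experiments agree unless the threshold is crossed, so the stated event has probability at least $1/4$. Truncation changes the experiment with probability at most $2/T$. ∎

### 5.2 The Square-Root Bound

This two-point argument follows the pattern of Simchowitz and Foster (2020) and Cassel et al. (2020), and applies to all delays. Fix $H\ge\max p_{ji}$, and let the plant have the single tap $P_{21}^{[H]}=\chi\epsilon$. Take
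$$
y_t^{\rm nat}=(R/2,\ \varsigma g_t,\ 0,\dots,0),\qquad \varsigma=\frac R{4\sqrt{\log T}},\qquad T\epsilon^4=\frac{\varsigma^2}{16}.
$$
The cost is $\alpha\big(\|u\|^2+\|y+(0,1,0,\dots,0)\|^2\big)$.

A controller in $\Pi$ that reads sensor 1 plays $u_1=-\chi\epsilon$ after $\tau_{11}$ steps. The noise $g_{t+H}$ is centered and independent of $u_t$, so comparison with this controller gives
$$
\mathbb E\,\mathrm{Reg}_T\ge\alpha\,\mathbb EV-O(1),\qquad V=\sum_{t\le T-H}(u_{1,t}+\chi\epsilon)^2 .
$$

Apply Lemma 5.1 to sensor 2, with $\Delta_t=\epsilon u_{1,t-H}$ and $\hat\chi=-\operatorname{sign}\sum_{t\le T-H}u_{1,t}$. A wrong guess implies $V\ge(T-H)\epsilon^2$. Since $\sum_t\Delta_t^2\le2\epsilon^2V+2T\epsilon^4$, crossing the threshold implies $V\ge T\epsilon^2$. The regret is therefore $\Omega(T\epsilon^2)=\Omega(\sqrt{T/\log T})$. ∎

### 5.3 The Bound without Quadratic Invariance

**The plants.** Choose a shortest shortcut $\mathsf s\to\mathsf e\to\mathsf r\to\mathsf d$ of $(\tau,p)$, a third sensor $\mathsf o\notin\{\mathsf s,\mathsf r\}$, and an integer $H>\max\{D,\max p_{ji}\}$. For $\epsilon\le1/4$, let $P_\chi$ have the two taps
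$$
P^{[p_{\mathsf{re}}]}_{\mathsf{re}}=\gamma,\qquad P^{[H]}_{\mathsf{oe}}=\gamma(1+\chi\epsilon).
$$
Here $\gamma\in(0,1/4]$ is a constant small enough that $P_\pm\in\mathcal P(p)$.

The chosen path is also a shortest shortcut for $P_\chi$. Apply Section 4.2 to it, which gives $\mathcal J=\{\mathsf r\}$. The objects $K,\bar y,\delta,\bar u,\Psi$ do not depend on $\chi$ or $\epsilon$. The signal $\bar u$ is supported on $\mathsf d$, so $P_\chi\bar u=0$ and $v_{\mathsf e}=u_{\mathsf e}$.

**Additional noise.** Let $n^-$ be $n$ with its lowest nonzero binary digit erased. Let $s_n$ be the global time of the encoder's special coordinate in episode $n$. Following Dekel et al. (2014), define
$$
W_0=0,\qquad W_n=W_{n^-}+\varsigma g_{s_{n+1}}\quad(1\le n<N).
$$
Each $W_n$ is a sum of $O(\log T)$ increments. Choose $\varsigma=c/\log^{3/2}T$ so that $|W_n|\le1/4$ always. Add to $\bar y$, and hence to $y^{\rm nat}$, the entries
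$$
\bar y_{\mathsf o,t}=\begin{cases}a\gamma\,b_nW_n,&t=s_{n+1},\ 1\le n<N,\\ a\gamma\,\varsigma g_t,&\text{otherwise.}\end{cases}
$$

**The costs.** In (7), replace the term for sensor $\mathsf o$ by
$$
\alpha\big(a\gamma+b_ny_{\mathsf o}-\gamma b_{n+1}u_{\mathsf e}\big)^2\qquad\text{at }t=s_{n+1},\ 1\le n<N,
$$
and by $\alpha y_{\mathsf o}^2$ at all other times. The quadratic part of each cost has Hessian at least $2\alpha(1-\gamma)^2I\succeq\alpha I$, and Assumptions 1 and 2 hold for small $a$. The cost functions do not depend on $(\chi,g)$.

**Reduction to switching.** Enlarge each $\mathcal F_n$ to include $(\chi,g)$. The added noise through episode $n$ is then $\mathcal F_n$-measurable, and $K$ does not read it. Lemma 4.2 and Proposition 4.3 hold with the same proofs.

The new quadratic part $\Phi$ is still $\alpha|v|_2^2$ plus a convex function, and still satisfies $|\nabla\Phi(\delta^\sigma)|_\infty=O(a)$. So (8) holds for small $a$. Up to terms independent of $\sigma$ and an $O(1)$ boundary term, $\Phi(\delta^\sigma)$ equals
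$$
\alpha a^2\gamma^2\sum_{n<N}(1+W_n+\chi\epsilon\sigma_n+d_n)^2,\qquad d_n=\sigma_n-\sigma_{n+1}.
$$
Since $|W_n|,\epsilon\le1/4$ and $d_n\in\{0,\pm2\}$,
$$
(1+W_n+\chi\epsilon\sigma_n+d_n)^2-(1+W_n-\epsilon)^2\ \ge\ 2d_n+2\cdot\mathbf 1_{d_n\ne0}+3\epsilon\,\mathbf 1_{\sigma_n=\chi}.
$$
The terms $2d_n$ telescope. Define
$$
S=\#\{n<N:d_n\ne0\},\qquad M=\#\{n<N:\sigma_n=\chi\},\qquad V=|v-\delta^\sigma|_2^2/a^2 .
$$
Comparing (8) with the expected cost of $-\chi K\in\Pi$ gives
$$
\mathbb E\,\mathrm{Reg}_T\ge c\,\mathbb E[S+\epsilon M+V]-O(1).\tag{9}
$$

**Information.** Let $\mathcal R$ contain the seed and all $(b_n,\zeta_n)$. Given $\mathcal R$ and the inputs, only sensor $\mathsf o$ depends on $(\chi,g)$. Put $\theta_n=b_n\xi_n$ and $\theta_0=\sigma_0=0$. At time $s_{n+1}$,
$$
\frac{b_ny_{\mathsf o,s_{n+1}}}{a\gamma}=(1+\chi\epsilon)\theta_n+W_n .
$$
Expressing $W_{n^-}$ through the corresponding earlier observation puts this in the form of Lemma 5.1, with $\Delta_t=\epsilon(\theta_n-\theta_{n^-})$. At other times, $y_{\mathsf o,t}/(a\gamma)$ has that form with $\Delta_t=\epsilon u_{\mathsf e,t-H}/a$.

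The intervals $[n^-,n)$ have dyadic lengths, and those of equal length are disjoint. Each index therefore lies in $O(\log T)$ of them. Also $\sum_n(\theta_n-\sigma_n)^2\le V$, and the squares of the ordinary coordinates of $u_{\mathsf e}/a$ sum to at most $V$. Hence
$$
\sum_t\Delta_t^2\le C\epsilon^2(1+S+V)\log T.
$$

Let $\hat\chi$ be minus the majority sign of $\theta_1,\dots,\theta_{N-1}$. If $\hat\chi\ne\chi$, then $\chi\theta_n\ge0$ for at least half of these indices. Each such index has $\sigma_n=\chi$ or $|\theta_n-\sigma_n|\ge1$. By Lemma 5.1, with probability at least $1/5$,
$$
M+V\ge\frac{N-1}2\qquad\text{or}\qquad 1+S+V\ge\frac c{\epsilon^2\log^4T}.
$$
Substitute this into (9) and take $\epsilon=(T\log^4T)^{-1/3}$. The expected regret is $\Omega(T^{2/3}/\log^{4/3}T)$, which completes the proof of Theorem 2.2. ∎

## 6 Conclusion

The fast rates of centralized non-stochastic control extend to a network with finite delays exactly when the network is quadratically invariant. Without that property, nonlinear signaling, shared randomness and unlimited computation do not restore them.

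**Future Work.** We have not determined the optimal powers of $\log T$, or the rate for unknown non-QI systems with exactly two sensors. Networks in which some measurements are never shared also remain open, since the actuators may then be unable to evaluate the benchmark even in hindsight.

**Open Question: Smooth Costs.** Section 2.4 shows that a fixed quadratic cost can force $\sqrt T$ regret on one system. Our converse for arbitrary systems uses costs with no uniform bound on the Hessian. We do not know whether such a bound would let some non-QI systems attain a faster rate.
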